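# Graver test sets and sharp variance inequalities for separable log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probability measures with a separable log-concave density on the real, integer or mixed-integer solutions of $Az=b$. For arbitrary linear maps $B_j$ and weights $c_j\ge0$, we determine the least $\kappa$ such that $\sum_j c_j\operatorname{Var}\mathbb E[f\mid B_jz]\le\kappa\operatorname{Var}f$ holds for all these measures and all square-integrable $f$. It is the maximum of $\sum_{j:B_jg\ne0}c_j$ over the vectors $g$ of the Graver test set of $A$.

It follows that the positive sum property is equivalent to an Efron–Stein inequality for this class of measures. In LP and IP, the heat-bath walk along the $N$ directions of the Graver test set has spectral gap at least $1/N$ for every such measure. Given the Graver basis and one feasible solution, the solutions of an integer program with finite bounds can be counted approximately in randomized polynomial time.

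AMS classification: 90C10, 90C11, 60E15, 60J10

Keywords: Graver test sets, circuits, positive sum property, spectral gap

## 1 Introduction

Let $\mathbb X=\mathbb Z^{n_z}\times\mathbb R^{n_q}$, $n=n_z+n_q$ and $A\in\mathbb Q^{d\times n}$. We are interested in the sets
$$\Omega_b=\{z\in\mathbb X:Az=b\}.$$
We write $K=\Omega_0$ and assume $K\neq\{0\}$. The *integer part* $\bar z$ of $z$ consists of its first $n_z$ components.

The points of $\Omega_b$ with a common integer part form a *slice*. Each slice is a translate of the linear space $K_0=\{v\in K:\bar v=0\}$, whose dimension we call $k$. Let $\mu$ be the measure on $\Omega_b$ that is $k$-dimensional Lebesgue measure on each slice. It is volume in the LP-case $n_z=0$ and counting measure in the IP-case $n_q=0$.

**Definition 1** *(Separable log-concave measure)*

A probability measure $\pi$ on some $\Omega_b$ is **separable log-concave** if its density with respect to $\mu$ is proportional to $\exp(-\sum_iV_i(z_i))$, where each $V_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous.

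Examples are the uniform measure on the solutions within bounds $l\le z\le u$, its tilts by a linear cost function, and the hypergeometric distributions of log-linear models.

Hemmecke [14] identified the positive sum property as the common reason why circuits in LP and Graver bases in IP are universal test sets: they supply an improving direction for every cost and every right-hand side. His zig-zagging example shows that such directions alone do not guarantee progress. We show that the same property governs the convergence of random walks along these directions, and does so exactly.

Our main result, Theorem 1, is the inequality
$$\sum_jc_j\operatorname{Var}_\pi\mathbb E_\pi[f\mid B_jz]\ \le\ \Big(\max_{g\in G(A)}\sum_{j:B_jg\ne0}c_j\Big)\operatorname{Var}_\pi f$$
for all separable log-concave $\pi$. Here $G(A)$ is the Graver test set, the $B_j$ are linear maps, and $c_j\geq0$. The constant is optimal for every choice of $A$, $B_j$ and $c_j$. For these measures we deduce the following.

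- The worst-case spectral gap of a walk that resamples along a random subspace is given by an exact formula (Corollary 1).
- The positive sum property is equivalent to an Efron–Stein inequality (Corollary 2).
- In LP and IP, the heat-bath walk along the $N$ directions of $G(A)$ has gap at least $1/N$. There is no further dependence on the dimension, the size of the entries, or the shape of the feasible region. A corresponding bound holds in the mixed case (Section 4).
- Given the Graver basis and a feasible solution, one can sample and approximately count the solutions of an integer program with finite bounds in polynomial time (Theorem 2). This is the counting analogue of the optimization theorem of De Loera, Hemmecke, Onn and Weismantel [8]. As there, the Graver basis is part of the input and may be exponentially large in $n$.

We close this section with some remarks on earlier work.

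Random walks on integer solutions with moves from the kernel go back to Diaconis and Sturmfels [9]. Hemmecke and Windisch [16] asked how the choice between Gröbner and Graver moves affects convergence. Windisch [24] showed that unit steps from a fixed set of moves do not mix rapidly under dilation. Stanley and Windisch [23] obtained expansion of heat-bath walks in fixed dimension, under additional conditions on the moves.

In variable dimension there are polynomial bounds for particular families, notably two-way tables and flows [5, 7, 11, 22]. Several of these concern exponentially large Graver bases and are not implied by our results. For convex bodies, the spectral gap bounds for hit-and-run and coordinate hit-and-run depend on how well the body is rounded; see Kook and Vempala [18]. We know of no published bound for general $A$ in terms of $N$ alone.

Without equations, and for coordinate projections $B_j$, Theorem 1 reduces to the variance drop inequality of Madiman and Barron [20], which contains that of Efron and Stein [10]. The closest predecessor of our criterion is due to Barthe, Cordero-Erausquin, Ledoux and Maurey [1], following Carlen, Lieb and Loss [4]. They check a condition of the same form on the moves of a Markov generator and obtain stronger, entropic conclusions. However, their generator must commute with the maps, whereas we need no such symmetry. Caputo and Salez [3] prove inequalities of this kind under curvature assumptions.

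Our proof conditions two independent samples on their sum. Doubling arguments of this sort are known from the work of Lieb [19] and of Geng and Nair [12] on Gaussian extremizers. Iterating the step gives a localization scheme in the sense of Chen and Eldan [6].

## 2 Graver test sets and variance inequalities

### 2.1 Test sets

The notions in this subsection are those of [13, 14, 15]. We write $v\sqsubseteq w$ if $v_iw_i\ge0$ and $|v_i|\le|w_i|$ for all $i$. A *circuit* of a rational subspace is a non-zero vector of inclusion-minimal support, scaled to have coprime integer entries. Every vector $v$ of the subspace is a positive combination of circuits in which each term is $\sqsubseteq v$ [13].

**Definition 2** *(Positive sum property)*

A set $D\subseteq K$ has the **positive sum property** if each $v\in K\setminus\{0\}$ is a finite sum of terms $\alpha g$ with $g\in D$, $\alpha>0$, $\alpha g\in\mathbb X$ and $\alpha g\sqsubseteq v$.

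**Definition 3** *(Graver test set)*

The set $G(A)$ consists of the circuits of $K_0$ and the $\sqsubseteq$-minimal elements of $K\setminus\{0\}$.

This is the set of circuits in LP and the Graver basis in IP. In the mixed case it may be infinite. The next lemma is known [15, 2]; we include its short proof.

**Lemma 1** *The set $G(A)$ has the positive sum property, and its elements have only finitely many integer parts.*

**Proof.** Let $v\in K$ with $\bar v\ne0$. By compactness, there is a vector $g$ of least 1-norm among those in $K$ with $g\sqsubseteq v$ and $\bar g\neq0$. If some $w\in K\setminus\{0,g\}$ satisfied $w\sqsubseteq g$, then $w$ or $g-w$ would contradict this choice. So $g\in G(A)$. Subtract $g$ and repeat until the integer part is zero. The remainder decomposes into circuits of $K_0$.

Next, write a minimal element $g$ as $\sum\alpha_iq_i$, with distinct circuits $q_i$ of the real kernel of $A$, $\alpha_i>0$ and $\alpha_iq_i\sqsubseteq g$. Each $q_i$ lies in $K$, so minimality forces $\alpha_i\le1$. Hence $G(A)$ is bounded. $\square$

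### 2.2 Main theorem

**Theorem 1** *(Graver test sets determine the optimal constant)*

*Let $B_1,\dots,B_m$ be linear maps on $\mathbb R^n$, let $c_1,\dots,c_m\ge0$, and put*
$$\kappa=\max_{g\in G(A)}\ \sum_{j:B_jg\ne0}c_j .$$
*For every $b$, every separable log-concave $\pi$ on $\Omega_b$ and every $f\in L^2(\pi)$,*
$$\sum_{j=1}^mc_j\operatorname{Var}_\pi\mathbb E_\pi[f\mid B_jz]\le\kappa\operatorname{Var}_\pi f. \tag{1}$$
*No smaller constant works, even if $f$ is linear and $\pi$ is uniform on a set $\{z\in K:l\le z\le u\}$.*

Inequality (1) is proved in Section 3.

**Proof of optimality.** Let $g$ attain the maximum, and let $Q=\{v\in K:v\sqsubseteq g\}$, which is the intersection of $K$ with a box. If $g$ is a minimal element, then $Q=\{0,g\}$. If $g$ is a circuit of $K_0$, then $Q$ is the segment from $0$ to $g$.

Relax the bounds on the continuous variables by $\varepsilon>0$. The resulting compact sets $Q_\varepsilon$ have positive $\mu$-measure and decrease to $Q$ as $\varepsilon\to0$. Take the uniform measure on $Q_\varepsilon$ and a linear $f$ with $f(g)=1$.

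The variance of $f$ stays bounded away from zero. In the first case this follows from the symmetry $z\mapsto g-z$. In the second case, the convex set $Q_\varepsilon$ contains $\frac14Q_\varepsilon$ and $\frac34g+\frac14Q_\varepsilon$. Each has probability $4^{-k}$, and the values of $f$ on them are separated by $\frac12-o(1)$.

If $B_jg\ne0$, choose a linear form $\psi$ with $\psi(B_jg)=1$. Then $f-\psi\circ B_j$ vanishes on $Q$, so it tends to zero uniformly on $Q_\varepsilon$. Therefore $\operatorname{Var}\mathbb E[f\mid B_jz]/\operatorname{Var}f\to1$ for each such $j$. $\square$

### 2.3 The positive sum property and spectral gaps

Let $U_1,\dots,U_m$ be subspaces of $\mathbb R^n$, and let $p_1,\dots,p_m$ be probabilities summing to one. From a point $z$, the **heat-bath walk** chooses $j$ with probability $p_j$ and draws the next point from $\pi$ conditioned on $z+U_j$. Its transition operator
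$$Pf=\sum_jp_j\,\mathbb E_\pi[f\mid z+U_j]$$
is an average of orthogonal projections in $L^2(\pi)$. Its **spectral gap** is one minus its norm on functions of mean zero.

**Corollary 1** *(Worst-case spectral gap)*

*The infimum of the spectral gap, over all $b$ and all separable log-concave $\pi$ on $\Omega_b$, equals*
$$\min_{g\in G(A)}\ \sum_{j:g\in U_j}p_j .$$

**Proof.** Choose $B_j$ with kernel $U_j$ and put $c_j=p_j$. For $f$ of mean zero, the left side of (1) is $\langle f,Pf\rangle$. The displayed minimum is $1-\kappa$. $\square$

**Corollary 2** *(Positive sum property is equivalent to an Efron–Stein inequality)*

*Let $D\subseteq K\setminus\{0\}$ be a finite non-empty set of pairwise non-parallel vectors. The following are equivalent.*

1. *$D\cup-D$ has the positive sum property.*
2. *For all separable log-concave $\pi$ and all $f\in L^2(\pi)$,*
$$\operatorname{Var}_\pi f\le\sum_{g\in D}\mathbb E_\pi\operatorname{Var}_\pi(f\mid z+\mathbb Rg).$$
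3. *The same holds with the right side multiplied by some constant independent of $\pi$ and $f$.*

**Proof.** If $g\in G(A)$, then every $v\in K$ with $v\sqsubseteq g$ is a multiple of $g$. Together with Lemma 1, this shows that statement 1 holds exactly when the lines $\mathbb Rg$, $g\in D$, cover $G(A)$.

Apply Corollary 1 to these lines with equal probabilities. If they cover $G(A)$, the gap is at least $1/|D|$, which is statement 2. Otherwise the infimum is zero, and statement 3 fails. $\square$

## 3 Proof of the variance inequality

### 3.1 Common pattern

Fix the maps $B_j$, the weights $c_j$ and a number $\kappa\ge0$. For a probability measure $\pi$ on $\mathbb R^n$, define
$$\Delta(\pi,f)=\sum_jc_j\operatorname{Var}_\pi\mathbb E_\pi[f\mid B_jz]-\kappa\operatorname{Var}_\pi f .$$
Inequality (1) says that $\Delta\le0$. Note that $\Delta$ is a quadratic form in $f$ and is unchanged when a constant is added to $f$.

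**Lemma 2** *(Continuity)*

*There is a constant $C_0$, depending only on $\kappa$ and the $c_j$, such that*
$$|\Delta(\pi,f)-\Delta(\pi,f')|\le C_0\|f-f'\|\,(\|f\|+\|f'\|),$$
*with norms in $L^2(\pi)$, and such that for $|f|\le M$,*
$$|\Delta(\pi,f)-\Delta(\pi',f)|\le C_0M^2d_{TV}(\pi,\pi').$$

**Proof.** The first bound holds because centering and conditional expectation are contractions in $L^2$. For the second, use
$$\operatorname{Var}f=\min_t\mathbb E(f-t)^2,\qquad \operatorname{Var}f-\operatorname{Var}\mathbb E[f\mid B_jz]=\min_h\mathbb E\big(f-h(B_jz)\big)^2 .$$
We may restrict to numbers $|t|\le M$ and Borel functions $|h|\le M$. Each expectation then changes by at most $4M^2d_{TV}(\pi,\pi')$. $\square$

The next lemma is the central step. It replaces both the measure and the function, and it loses nothing in the constant $\kappa$.

**Lemma 3** *(Doubling)*

*Let $f$ be a bounded Borel function, and let $X,Y$ be independent with law $\pi$. Let $S$ be a random vector that determines $s=X+Y$, and suppose that $(X,Y,S)$ and $(Y,X,S)$ have the same law. Let $\pi_S$ be the law of $X$ given $S$, and put $f_S(z)=\frac12(f(z)-f(s-z))$. Then*
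$$\Delta(\pi,f)\le2\,\mathbb E\,\Delta(\pi_S,f_S).$$

**Proof.** Let $\Phi=f_S(X)=\frac12(f(X)-f(Y))$. By symmetry, $\mathbb E[\Phi\mid S]=0$. Hence
$$\mathbb E\operatorname{Var}_{\pi_S}f_S=\mathbb E\Phi^2=\tfrac12\operatorname{Var}_\pi f .$$

Let $B$ be linear, and write $h(BX)=\mathbb E[f(X)\mid BX]$. The pair $(S,BX)$ determines $(BX,BY)$, because $BY=Bs-BX$. Jensen's inequality and independence give
$$\begin{aligned}\mathbb E\operatorname{Var}_{\pi_S}\mathbb E_{\pi_S}[f_S\mid Bz]&=\mathbb E\big(\mathbb E[\Phi\mid S,BX]\big)^2\ \ge\ \mathbb E\big(\mathbb E[\Phi\mid BX,BY]\big)^2\\&=\tfrac14\mathbb E\big(h(BX)-h(BY)\big)^2=\tfrac12\operatorname{Var}_\pi\mathbb E_\pi[f\mid Bz].\end{aligned}$$
Apply this to each $B_j$, sum with weights $c_j$, and subtract $\kappa$ times the first identity. $\square$

### 3.2 IP-case

With finite bounds, doubling gives a short induction. It also gives a sharper statement, since only Graver elements that occur within the given feasible set matter.

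**Proposition 1** *Let $\mathbb X=\mathbb Z^n$ and $F=\{z\in\Omega_b:l\le z\le u\}$ with $l,u\in\mathbb Z^n$. Suppose that $\sum_{j:B_jg\ne0}c_j\le\kappa$ for all $g\in G(A)\cap(F-F)$. Then (1) holds for every separable log-concave $\pi$ supported in $F$.*

**Proof.** First let $\pi$ be uniform on $F$. We use induction on $|F|$, the case $|F|=1$ being trivial.

Suppose $F=\{x,y\}$ and put $g=y-x$. If $v\in K$ and $v\sqsubseteq g$, then $x+v\in F$. Thus $g\in G(A)$, and
$$\Delta(\pi,f)=\Big(\sum_{j:B_jg\ne0}c_j-\kappa\Big)\operatorname{Var}_\pi f\le0 .$$

Now let $|F|\ge3$, and let $M\ge0$ be the maximum of $\Delta(\pi,f)$ over all $f$ with $|f|\le1$. Apply Lemma 3 with $S=X+Y$, and note that $|f_S|\le1$. The measure $\pi_s$ is uniform on $F\cap(s-F)$, which is again the intersection of $\Omega_b$ with a box.

If this set is smaller than $F$, then $\Delta(\pi_s,f_s)\le0$ by induction. It can equal $F$ for only one value of $s$, namely twice the centroid of $F$, and that value then has probability $1/|F|$. Hence $M\le2M/|F|$, which forces $M=0$.

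For general $\pi$, put $w_i=e^{-V_i}$. Given $X$ and $Y$, draw independent $T_i$ uniformly from $(0,w_i(X_i)w_i(Y_i))$, and take $S=(X+Y,T)$. Given $S$, the point $X$ is uniform on
$$\{z\in F:w_i(z_i)w_i(s_i-z_i)>T_i\text{ for all }i\}.$$
By log-concavity, each condition restricts $z_i$ to an interval. The uniform case and Lemma 3 complete the proof. $\square$

### 3.3 LP- and MIP-case

We now treat general $\mathbb X$, with $\kappa$ as in Theorem 1. Induction on the number of points is no longer available. Instead we double repeatedly and show that only two situations matter in the limit: a Gaussian on one slice, and two clusters whose centers differ by an element of $G(A)$.

**Lemma 4** *(Gaussian measures)*

*Let $H$ be a positive definite diagonal matrix, and let $\gamma_H$ be the probability measure on $K_0$ with density proportional to $\exp(-\frac12u^\intercal Hu)$. Then $\Delta(\gamma_H,f)\le0$ for every linear $f$.*

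**Proof.** In this proof, norms and projections refer to $\langle u,v\rangle=u^\intercal Hv$. Scale the coordinate vectors to an orthonormal basis $e_1,\dots,e_n$.

We first derive a formula of Kirchhoff type (compare [21]). For a rational subspace $L$ with orthogonal projection $P_L$, there are numbers $r_g\ge0$, indexed by the circuits of $L$, such that
$$|P_La|^2=\sum_gr_g\langle a,g\rangle^2\qquad\text{for all }a. \tag{2}$$
This is clear if $\dim L\le1$. Otherwise put $t_i=|P_Le_i|^2$ and $L_i=\{v\in L:v_i=0\}$. The space $L_i$ is the orthogonal complement of $P_Le_i$ in $L$, so
$$t_i|P_{L_i}a|^2=t_i|P_La|^2-\langle P_La,e_i\rangle^2 .$$
Summing over $i$ gives $\sum_it_i|P_{L_i}a|^2=(\dim L-1)|P_La|^2$. If $t_i>0$, then $L_i$ has smaller dimension than $L$, and its circuits are circuits of $L$. So (2) follows by induction.

Now take $L=K_0$ and write $f=\langle a,\cdot\rangle$ with $a\in K_0$. Let $v$ be the projection of $a$ onto the orthogonal complement of $K_0\cap\ker B_j$ in $K_0$. Then $\mathbb E[f\mid B_ju]=\langle v,u\rangle$, which has variance $|v|^2$.

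Circuits with $B_jg=0$ are orthogonal to $v$. Polarizing (2) and applying Cauchy–Schwarz therefore gives
$$|v|^2=\langle v,a\rangle=\sum_{g:B_jg\ne0}r_g\langle v,g\rangle\langle a,g\rangle\le|v|\Big(\sum_{g:B_jg\ne0}r_g\langle a,g\rangle^2\Big)^{1/2}.$$
Consequently,
$$\sum_jc_j\operatorname{Var}\mathbb E[f\mid B_ju]\le\sum_gr_g\langle a,g\rangle^2\sum_{j:B_jg\ne0}c_j\le\kappa|a|^2=\kappa\operatorname{Var}f.\qquad\square$$

From here on, $|\cdot|$ is the Euclidean norm. Fix $0<\alpha\le\beta$ and $\tau\geq0$. We call a potential $W(z)=\sum_iW_i(z_i)$ *regular* if the $W_i$ are smooth and
$$\alpha\le W_i''\le\beta,\qquad|W_i'''|\le\tau .$$
We call a function $f$ on $\mathbb R^n$ *regular* if it is smooth and $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $1$.

**Lemma 5** *(Concentrated symmetric measures)*

*Let $W$ and $f$ be regular. Suppose that $W(s-z)=W(z)$ for all $z$, where $s\in\Omega_{2b}$. For $\lambda\ge1$, let $\pi$ have density proportional to $e^{-\lambda W}$ on $\Omega_b$. For independent $Z,Z'$ with law $\pi$, put*
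$$p=\Pr(\bar Z'\ne\bar Z),\qquad\theta=\Pr\big(\bar Z'\notin\{\bar Z,\ \bar s-\bar Z\}\big).$$
*Then*
$$\Delta(\pi,f)\le C\theta+\eta(\lambda)\,(p+1/\lambda),$$
*where $0\le\eta(\lambda)\to0$ as $\lambda\to\infty$. The constant $C$ and the function $\eta$ depend only on $\mathbb X$, $A$, the $B_j$, the $c_j$, and $\alpha,\beta,\tau$.*

**Proof.** All error terms below are uniform in $W$, $f$, $s$ and the slice considered.

*A single slice.* On a slice $\Sigma$, the potential $W$ has a unique minimizer $x$. Put $H=\nabla^2W(x)$, which is diagonal. For $u\in K_0$, the quantity
$$\lambda\big(W(x+u/\sqrt\lambda)-W(x)\big)$$
lies between $\frac\alpha2|u|^2$ and $\frac\beta2|u|^2$. It differs from $\frac12u^\intercal Hu$ by at most $\tau|u|^3/\sqrt\lambda$. With a constant $\omega$ depending only on $k$, we get
$$\omega(\lambda\beta)^{-k/2}e^{-\lambda W(x)}\le\int_\Sigma e^{-\lambda W}d\mu\le\omega(\lambda\alpha)^{-k/2}e^{-\lambda W(x)}. \tag{3}$$
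Let $\rho$ be the law of $\sqrt\lambda(Z-x)$ given $Z\in\Sigma$. The same estimates show that $\rho$ and $\gamma_H$ have densities $O(e^{-\alpha|u|^2/2})$, and that
$$d_{TV}(\rho,\gamma_H)=O(\lambda^{-1/2}). \tag{4}$$

*Reduction to at most two slices.* The reflection $z\mapsto s-z$ preserves $\pi$ and permutes the slices. It groups them into orbits of one or two slices, and $\theta$ is the probability that $Z$ and $Z'$ lie in different orbits.

Let $R$ be the union of the slices in an orbit of largest mass. Then $\pi(R)\ge1-\theta$. Writing $\pi'$ for $\pi$ conditioned on $R$, Lemma 2 gives
$$\Delta(\pi,f)\le\Delta(\pi',f)+C_0\theta .$$
We always have $\Delta(\pi,f)\le\sum_jc_j$. By enlarging $C$, we may therefore assume
$$\theta\le\tfrac15(\alpha/\beta)^{k/2}. \tag{5}$$

*Case 1: $R$ is one slice, with minimizer $x$.* Put $\ell(u)=\nabla f(x)^\intercal u$. The function $\sqrt\lambda\,(f(x+u/\sqrt\lambda)-f(x))$ differs from $\ell(u)$ by at most $|u|^2/\sqrt\lambda$. By Lemma 2,
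$$\lambda\Delta(\pi',f)=\Delta(\rho,\ell)+o(1).$$

Truncate $\ell$ at $\pm\lambda^{1/8}$. This changes it by $o(1)$ in both $L^2(\rho)$ and $L^2(\gamma_H)$. For the truncated function, replacing $\rho$ by $\gamma_H$ changes $\Delta$ by $O(\lambda^{-1/4})$, by (4) and Lemma 2. Thus
$$\Delta(\rho,\ell)=\Delta(\gamma_H,\ell)+o(1)\le o(1)$$
by Lemma 4. Hence $\Delta(\pi',f)\le o(1)/\lambda$.

*Case 2: $R$ consists of two slices $\Sigma$ and $s-\Sigma$.* Their minimizers are $x$ and $y=s-x$. We claim that $g=y-x$ lies in $G(A)$.

Suppose that $v\in K\setminus\{0,g\}$ and $v\sqsubseteq g$. Convexity in each coordinate gives
$$W(x+v)+W(y-v)\le W(x)+W(y).$$
Since $y-v=s-(x+v)$, symmetry yields $W(x+v)\le W(x)=W(y)$. The minimizers are unique, so $x+v$ lies in a third slice. By (3), the mass of that slice is at least $(\alpha/\beta)^{k/2}(1-\theta)/2$. Its mass is also at most $\theta$. This contradicts (5) and proves the claim.

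Let $\chi$ be $1$ on $\Sigma$ and $-1$ on $s-\Sigma$. Under $\pi'$ it has mean zero and variance one. Up to an error $o(1)$ in $L^2(\pi')$, the function $f$ is a constant plus $\delta\chi$, where $\delta=\frac12(f(x)-f(y))$ and $|\delta|\le1$. So
$$\Delta(\pi',f)=\delta^2\Delta(\pi',\chi)+o(1).$$

Suppose $B_jg=0$. On the two slices, $B_jZ$ has the laws of $B_jx+B_jU/\sqrt\lambda$ and $B_jx-B_jU/\sqrt\lambda$, where $U$ has law $\rho$. By (4) and the symmetry of $\gamma_H$, their total variation distance is $o(1)$. That distance equals $\mathbb E_{\pi'}|\mathbb E_{\pi'}[\chi\mid B_jz]|$, so $\operatorname{Var}_{\pi'}\mathbb E_{\pi'}[\chi\mid B_jz]=o(1)$.

For every other $j$ this variance is at most one. As $g\in G(A)$,
$$\Delta(\pi',\chi)\le\sum_{j:B_jg\ne0}c_j-\kappa+o(1)\le o(1).$$
Finally, $p\ge\frac12\pi(R)^2\ge\frac14$. Hence $\Delta(\pi',f)\le o(1)\,p$. $\square$

**Proof of inequality (1).**

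*Step 1: reduction to regular data.* Smooth functions of compact support are dense in $L^2(\pi)$. By Lemma 2 and scaling, we may assume that $f$ is regular. By the same lemma, it suffices to approximate $\pi$ in total variation by measures with regular potentials. The constants $\alpha,\beta,\tau$ may vary along the approximation.

First add $\varepsilon t^2$ to each $V_i(t)$. The resulting measures tend to $\pi$ as $\varepsilon\to0$, by monotone convergence.

For fixed $\varepsilon$, replace $V_i$ by its Moreau envelope
$$V_{i,r}(t)=\inf_{t'}\big(V_i(t')+r(t-t')^2\big),\qquad r\ge1.$$
These convex functions have $2r$-Lipschitz derivatives and increase pointwise to $V_i$ as $r\to\infty$. Convolve them with an even smooth probability density supported in $[-1/r,1/r]$. This raises their values by at most $1/r$ and makes their third derivatives bounded. Together with the terms $\varepsilon t^2$, they form a regular potential.

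The unnormalized densities converge pointwise as $r\to\infty$. They are dominated by $\exp(-\sum_iV_{i,1}(z_i)-\varepsilon|z|^2)$. This function is $\mu$-integrable, because each $V_{i,1}$ has an affine minorant and the $\mu$-measure of balls grows polynomially. Dominated convergence completes the reduction.

*Step 2: repeated doubling.* Let $W_0$ and $f_0$ be regular. We define random regular pairs $(W_t,f_t)$, and let $\pi_t$ have density proportional to $e^{-2^tW_t}$ on $\Omega_b$. Given the process up to time $t$, draw $X,Y$ independently from $\pi_t$, put $s=X+Y$, and set
$$W_{t+1}(z)=\tfrac12\big(W_t(z)+W_t(s-z)\big),\qquad f_{t+1}(z)=\tfrac12\big(f_t(z)-f_t(s-z)\big).$$
Both are regular with the same constants, and $\pi_{t+1}$ is the law of $X$ given $s$. By Lemma 3,
$$\Delta(\pi_0,f_0)\le2^t\,\mathbb E\,\Delta(\pi_t,f_t). \tag{6}$$
For $t\ge1$, Lemma 5 applies to $(\pi_t,f_t)$ with $\lambda=2^t$. Denote its two probabilities by $p_t$ and $\theta_t$. The definition of $p_t$ also makes sense for $t=0$.

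*Step 3: bounds on $p_t$ and $\theta_t$.* Let $\sigma_t$ be the trace of the covariance matrix of $\pi_t$. The mean of $\pi_{t+1}$ is $s/2$, so
$$\mathbb E\sigma_{t+1}=\mathbb E|X-s/2|^2=\tfrac14\mathbb E|X-Y|^2=\tfrac12\mathbb E\sigma_t .$$
Points with different integer parts are at distance at least one. Therefore $p_t\le2\sigma_t$, and
$$2^t\,\mathbb Ep_t\le2\sigma_0<\infty. \tag{7}$$

Draw a further point $Z$ from $\pi_{t+1}$, independently of $X$ given $s$ and the past. Then
$$\mathbf 1[\bar Z\ne\bar X]+\mathbf 1[\bar Z\ne\bar Y]\ \ge\ \mathbf 1[\bar X\ne\bar Y]+\mathbf 1[\bar Z\notin\{\bar X,\bar Y\}].$$
Both $X$ and $Y=s-X$ have conditional law $\pi_{t+1}$. Taking expectations gives
$$2\,\mathbb Ep_{t+1}\ge\mathbb Ep_t+\mathbb E\theta_{t+1}.$$
Multiply by $2^t$ and sum over $t$. By (7), we obtain $\sum_t2^t\,\mathbb E\theta_{t+1}\le2\sigma_0$. In particular, $2^t\,\mathbb E\theta_t\to0$.

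*Step 4: conclusion.* By (6), Lemma 5 and (7),
$$\Delta(\pi_0,f_0)\le C\,2^t\,\mathbb E\theta_t+\eta(2^t)(2\sigma_0+1).$$
The right side tends to zero as $t\to\infty$. This proves (1) and completes the proof of Theorem 1. $\square$

## 4 Sampling using test sets

### 4.1 IP-case

Write the Graver basis as $\{\pm g_1,\dots,\pm g_N\}$. The *Graver walk* is the heat-bath walk that chooses each line $\mathbb Rg_j$ with probability $1/N$. By Corollary 1, its gap is at least $1/N$ for every separable log-concave measure. For every matrix, equality holds on the two-point sets $\{0,g_j\}$.

**Theorem 2** *(Sampling and counting with a given Graver basis)*

*Let $F=\{z\in\mathbb Z^n:Az=b,\ l\le z\le u\}$ with $l,u\in\mathbb Z^n$, and let $0<\varepsilon<1$.*

1. *From any point of $F$, the Graver walk for the uniform measure is within total variation distance $\varepsilon$ of that measure after $\lceil N\ln(|F|/\varepsilon)\rceil$ steps.*
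2. *Given $A,b,l,u$, the Graver basis and a point of $F$, a randomized algorithm estimates $|F|$ with relative error at most $\varepsilon$, with probability at least $3/4$. Its running time is polynomial in $1/\varepsilon$ and the binary length of this input.*

**Proof.** The density of a point mass has $L^2$-norm $|F|^{1/2}$. After $t$ steps, the total variation distance is therefore at most $|F|^{1/2}(1-1/N)^t$. This proves the first claim.

Graver elements are primitive. A step of the walk thus picks a uniform integer from the interval $\{\alpha\in\mathbb Z:l\le z+\alpha g_j\le u\}$, which can be done with negligible error in polynomial time.

For the second claim, we use the reduction from counting to sampling of [17]. Put $L=1+\sum_i\lceil\log_2(u_i-l_i+1)\rceil$. Bisect the range of a variable that is not yet fixed, and draw $O(L^2\varepsilon^{-2}\log(2L))$ samples. Keep a half that receives at least half of the samples, and record its empirical frequency. One of these samples serves as the next starting point, and the same Graver basis applies to the smaller box. After at most $L$ rounds, a single point remains.

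With exact samples, Hoeffding's inequality shows that with probability at least $9/10$, all recorded frequencies are within $\varepsilon/(10L)$ of the true proportions. They are at least $1/2$, so the product of their reciprocals has relative error at most $\varepsilon$ as an estimate of $|F|$. Since $|F|\le2^L$, the first claim lets us make the total sampling error less than $1/10$ in polynomial time. $\square$

### 4.2 LP-case

**Corollary 3** *Let $\mathbb X=\mathbb R^n$, and let $A$ have rank $r$ and $N$ pairs $\pm g$ of circuits. For every separable log-concave $\pi$, the following hold.*

1. *Resampling along a uniformly chosen circuit has spectral gap at least $1/N$.*
2. *For $r+1\le t\le n$, resampling a uniformly chosen set of $t$ variables has spectral gap at least $\binom t{r+1}\big/\binom n{r+1}$.*
3. *For all square-integrable functions $f_i(z_i)$,*
$$\operatorname{Var}_\pi\sum_if_i(z_i)\le(r+1)\sum_i\operatorname{Var}_\pi f_i(z_i).$$

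**Proof.** A circuit has at most $r+1$ non-zero entries. The first two statements are therefore instances of Corollary 1.

Theorem 1 also gives $\sum_i\operatorname{Var}\mathbb E[f\mid z_i]\le(r+1)\operatorname{Var}f$. For $f=\sum_if_i(z_i)$, Cauchy–Schwarz yields
$$\operatorname{Var}f=\sum_i\operatorname{Cov}\big(\mathbb E[f\mid z_i],f_i\big)\le\big((r+1)\operatorname{Var}f\big)^{1/2}\Big(\sum_i\operatorname{Var}f_i\Big)^{1/2},$$
which is the third statement. $\square$

The matrix in the zig-zagging example of [14] has five pairs of circuits. Give its feasible polytope the density proportional to $e^{-\lambda c^\intercal z}$, where $c$ is the cost vector. The circuit walk has gap at least $1/5$ for every $\lambda$, however strongly the measure concentrates near the optimum.

With continuous variables, the gap controls convergence from initial distributions that have a square-integrable density. We make no claim about the mixing time from a single point.

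### 4.3 MIP-case

Here finitely many lines need not cover $G(A)$. By Lemma 1, however, finitely many lines cover its integer parts.

**Corollary 4** *Let $\mathbb Rh_1,\dots,\mathbb Rh_N$, with $N\ge1$, be the distinct lines spanned by the non-zero integer parts of elements of $G(A)$. Let $\pi$ be separable log-concave, and let $\bar\pi$ be the law of $\bar z$ under $\pi$. Then the heat-bath walk for $\bar\pi$ along these lines, chosen uniformly, has spectral gap at least $1/N$.*

**Proof.** The subspaces $U_j=\mathbb Rh_j\times\mathbb R^{n_q}$ cover $G(A)$. Apply Corollary 1 and restrict to functions of $\bar z$. $\square$

For uniform $\pi$, the measure $\bar\pi$ weights each integer assignment by the volume of its feasible continuous completions. These weights are in general not separable, so the statement is not an instance of the IP-case.

## 5 Conclusions

For separable log-concave measures, the vectors that certify optimality also certify variance inequalities. An inequality of the form (1) holds for all right-hand sides and all such measures exactly when it passes one numerical test on each element of the Graver test set. The statement and its proof are the same in LP, IP and MIP. In particular, the positive sum property guarantees a uniform rate of convergence for random walks, in addition to the existence of improving directions.

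We do not know whether Theorem 1 remains true with relative entropy in place of variance. Lemma 3 relies on the variance being a quadratic form, so that question requires a further idea.
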